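# Confirmation Bias and Competition for Votes in Social Networks: A Tight Factor of Two Between Mixed Max-Min and Min-Max Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Akyol and Hovakimyan showed that two information sources competing for a weighted average opinion under linear confirmation bias have a pure Nash equilibrium in which at most one source moderates. This paper keeps their dynamics and strategy sets, and determines how much survives when the sources compete for votes. Below an explicit threshold on the relative strength of the bias, such an equilibrium exists for every monotone voting rule. Above it, for sufficiently weak sources, a population of fixed size can force both sources to randomize over arbitrarily many opinions, and the game can have no value in mixed strategies. We quantify this last failure. For every network and voting rule, responding to the opponent's mixed strategy gives at most twice the winning odds of committing to one first. The factor two is attained by simple majority, with individual tie-breaking defaults, on a connected undirected network. The upper bound holds for all games on the square with Borel payoff in $[0,1]$ and finitely many discontinuities on each horizontal and vertical line.

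*Index Terms:* Competitive information spread, confirmation bias, zero-sum game, majority voting, game without a value.

## I. Introduction

Competition between opposing camps is a standard question for the Friedkin–Johnsen model [3], [4]. Confirmation bias (CB) adds a trade-off to it: an extreme message pulls harder, but distant individuals give it less weight. Using the dynamics of [2], Mao, Akyol and Hovakimyan [1] solved the resulting zero-sum game for a centrality-weighted average of steady-state opinions. Their equilibrium is pure, and the two sources never both move toward the center.

The unequal weights in [1, Remark 6] are motivated by the United States Electoral College. An election, however, records only the side on which each opinion falls. Counting supporters has been studied without CB, e.g., by Zhao et al. [5]. We ask how far the results of [1] extend to this objective.

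Vote counting makes payoffs discontinuous, so we review the relevant work on such games. Sion and Wolfe [6] gave a game on the square that is discontinuous along two lines and has no value. Rescaled to $[0,1]$, its lower and upper values are $2/3$ and $5/7$. Dasgupta and Maskin [7] gave sufficient conditions for equilibrium, and Barelli et al. [8] did so for majority competition. Holzman [9] characterized the win-lose games all of whose subgames have a value. Aspect and Ewerhart [10] studied finite approximations of the Sion–Wolfe game, and Khan et al. [11] studied its finitely additive equilibria. To our knowledge, none of these works determines how far apart the two values can be when the discontinuities lie on curves.

In this paper, we find the sharp condition, in terms of the relative bias and the extremal innate opinions, under which the equilibrium structure of [1] extends to all monotone voting rules. When it fails, and the sources are sufficiently weak, we construct networks that require unbounded randomization and networks that have no value. One of the latter has lower value $1/2$ and upper value $2/3$. Its ratio of odds is $2$, against $5/4$ for the Sion–Wolfe game, and we prove that $2$ is the largest possible.

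Section II gives preliminaries and Section III formulates the problem. Section IV treats Nash equilibria and Section V treats the value. Section VI gives a numerical example, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $I$ for the identity matrix and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise. A network of $n$ individuals has a nonnegative influence matrix $W=[w_{ij}]$ with zero diagonal, and it is *undirected* if $W=W^\top$. The largest column and row sums of $W$ are $\|W\|_1$ and $\|W\|_\infty$, and $D=\operatorname{diag}(W\mathbf 1)$.

### B. Opinion Dynamics

Individual $i$ has innate opinion $s_i\in[0,1]$. Let $\underline s=\min_i s_i$ and $\overline s=\max_i s_i$. As in [1], Georgia announces $g\in[0,\underline s]$, Hank announces $h\in[\overline s,1]$, and
$$x_i(k+1)=\alpha_i s_i+\sum_j w_{ij}x_j(k)+(\beta-\gamma|x_i(k)-h|)h+(\beta-\gamma|x_i(k)-g|)g,\tag{1}$$
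where $\alpha_i=\alpha_i(x_i(k))$ makes the weights sum to one. The following is assumed throughout.

**Assumption 1.** $\beta\ge\gamma>0$ and $1-\max\{\|W\|_1,\|W\|_\infty\}\ge\max\{2\beta,4\gamma\}$.

Put $t=h-g$, $E=(1-\gamma t)I-W$ and $A=(1-2\beta+\gamma t)I-D$. By [1, Theorem 1], the dynamics converge from every initial state to
$$x^*=E^{-1}\big[As+(g+h)(\beta-\gamma t)\mathbf 1\big].\tag{2}$$

*Remark 1.* In [1], $W$ is also required to have a positive eigenvector, which is used only for the cost function. The networks in Theorems 2 and 4 are connected and undirected, so they meet this requirement too.

## III. Problem Formulation

We describe strategies by the amounts of moderation
$$a=g\in\mathbb A=[0,\underline s],\qquad b=1-h\in\mathbb B=[0,1-\overline s].$$
Let $z_i(a,b)=x_i^*-\frac12$. Individual $i$ prefers Hank if $z_i>0$, prefers Georgia if $z_i<0$, and is otherwise indifferent.

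**Definition 1.** A *voting rule* is a map $\Phi:\{-1,0,1\}^n\to[0,1]$. It is *monotone* if it is nondecreasing in each argument. Hank maximizes, and Georgia minimizes, his winning probability
$$K(a,b)=\Phi\big(\operatorname{sgn}z_1(a,b),\dots,\operatorname{sgn}z_n(a,b)\big).\tag{3}$$

Our examples use two monotone rules. One is *simple majority*. The other is an *Electoral College*, in which the winner carries a majority of equal-sized states, each decided by simple majority. All counts are odd. An indifferent individual either casts her own fixed *default* ballot or flips an independent fair coin.

Mixed strategies are Borel probability measures $\nu$ on $\mathbb A$ and $\mu$ on $\mathbb B$, and $K$ extends to measures by integration. The lower and upper values are
$$\underline v=\sup_\mu\inf_a K(a,\mu)\ \le\ \overline v=\inf_\nu\sup_b K(\nu,b).\tag{4}$$
Hank can secure $\underline v$ if he announces his lottery first, and $\overline v$ if Georgia announces hers first, up to arbitrarily small losses. The game *has a value* if $\underline v=\overline v$.

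We study three questions:

- **Q1:** When is there a pure equilibrium in which at most one source moderates?
- **Q2:** How much randomization can CB force?
- **Q3:** How much larger than $\underline v$ can $\overline v$ be?

## IV. Nash Equilibrium

### A. Weak CB

The first theorem, proved in Appendix B, gives the range in which the structure found in [1] persists.

**Theorem 1.** Suppose that $\underline s=0$, or $\overline s=1$, or
$$2\gamma\min\{1-\underline s,\overline s\}\le\beta.\tag{5}$$
Then, for every network and every monotone rule, there is a pure Nash equilibrium with $g^*=0$ or $h^*=1$.

### B. Strong CB

Write $\rho=\gamma/\beta$. We call the triple $(\rho,\underline s,\overline s)$ *strong* if Theorem 1 does not cover it, that is, if
$$0<\underline s<\overline s<1,\qquad \rho\le1,\qquad 2\rho\min\{1-\underline s,\overline s\}>1.\tag{6}$$
Strong triples exist exactly for $\rho\in(\frac12,1]$. The next theorem is proved in Appendix C.

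**Theorem 2.** For every strong triple there exist an odd $n$ and $\beta_0>0$ with the following property. Let $0<\beta<\beta_0$ and $\gamma=\rho\beta$, and let $k\ge2$ be an integer. Then there is a connected undirected network of $n$ individuals, with extremal innate opinions $\underline s,\overline s$, for which the simple majority game satisfies:

1. A mixed Nash equilibrium exists, and the value is $1-1/k$.
2. In every equilibrium, neither source announces any one opinion with probability above $1/k$. Hence both moderate simultaneously with probability at least $(1-1/k)^2$.

Both conclusions hold however indifferent individuals vote. They persist under all sufficiently small changes of $(W,s,\beta,\gamma)$ that respect Assumption 1.

*Remark 2.* Theorem 1 therefore cannot be improved by any condition on $(\rho,\underline s,\overline s)$ alone. Moreover, $n$ does not depend on $k$, so the population size gives no bound on the number of opinions an equilibrium must use.

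## V. Impact of CB on the Value of the Game

### A. An Upper Bound

For general payoffs in $[0,1]$, one can have $\underline v=0$ and $\overline v=1$, as in the game of naming the larger number [9]. The following theorem, proved in Appendix D, gives a much stronger bound under a condition that the model (1) always meets.

**Theorem 3.** Let $\mathbb A,\mathbb B$ be compact metric spaces and let $K:\mathbb A\times\mathbb B\to[0,1]$ be Borel. Suppose the set of discontinuities of $K$ meets each $\{a\}\times\mathbb B$ and each $\mathbb A\times\{b\}$ in a finite set. Then
$$\overline v\le\frac{2\underline v}{1+\underline v}.\tag{7}$$
For $\underline v<1$, this says that $\dfrac{\overline v}{1-\overline v}\le2\,\dfrac{\underline v}{1-\underline v}$. In all cases, $\overline v-\underline v\le3-2\sqrt2\approx0.1716$.

By Lemma 1 in Appendix A, each $z_i$ is strictly convex in $a$ and strictly concave in $b$. It thus vanishes at most twice on each horizontal or vertical line, which gives the following.

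**Corollary 1.** Inequality (7) holds for the game (3), for every network and every voting rule.

*Remark 3.* The constant $3-2\sqrt2$ in Theorem 3 is attained. Take $\mathbb A=\mathbb B=[0,1]\cup\{2\}$. On $[0,1]^2$, let $K=1$ if $b\le a$ and $K=0$ otherwise. For $a,b\in(0,1]$, let
$$K(2,0)=0,\quad K(2,b)=\tfrac1{\sqrt2},\quad K(2,2)=\tfrac12,\quad K(a,2)=1-\tfrac1{\sqrt2},\quad K(0,2)=1.$$
Let the second mover play $\epsilon$ with probability $\sqrt2-1$, and $2$ otherwise. Against every pure strategy, her own winning probability tends to $2-\sqrt2$ as $\epsilon\downarrow0$. By dominated convergence, $\underline v\le\sqrt2-1$ and $\overline v\ge2-\sqrt2$.

### B. Networks That Attain the Bound

The factor two already occurs in the model (1), at every strong triple. The proof is in Appendix E.

**Theorem 4.** For every strong triple there exists $\beta_0>0$ such that the following hold whenever $0<\beta<\beta_0$ and $\gamma=\rho\beta$.

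1. There is a simple majority game with default ballots for which $\underline v=\frac12$ and $\overline v=\frac23$.
2. For each $\varepsilon>0$, there is an Electoral College game with fair coins for which $|\underline v-\frac12|<\varepsilon$ and $|\overline v-\frac23|<\varepsilon$.

In both cases the network is connected and undirected, with extremal innate opinions $\underline s,\overline s$.

*Remark 4.* Unlike Theorem 2, Theorem 4 uses exact indifference, and some such tuning is necessary. Fix a monotone rule and replace the voting threshold $\frac12$ by $\vartheta$. Counting all indifferent individuals for Hank makes the payoff upper semicontinuous, and such games on compact metric spaces have a value [12]. For $\vartheta'<\vartheta$, this payoff lies between those for $\vartheta$ and $\vartheta'$, so $\overline v(\vartheta)\le\underline v(\vartheta')$. Hence a gap occurs for at most countably many thresholds.

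## VI. Numerical Results

A five-person example, left disconnected so that it can be checked by hand, shows the loss of pure equilibria. Let $\beta=\gamma=0.1$ and $w_{12}=w_{21}=w_{34}=w_{43}=0.4$, with no other links. Let
$$s=(0.66,\ 0.1392,\ 0.34,\ 0.8604,\ 0.5),$$
and let individual 5 default to Hank.

By (2), $z_2<0<z_4$ everywhere, and $z_5$ has the sign of $a-b$. With $u=a+b$, the signs of $z_1$ and $z_3$ are those of
$$0.16(u-0.02)+\tfrac{13+u}{5-u}(a^2-b^2)\quad\text{and}\quad0.16(0.01-u)+\tfrac{13+u}{5-u}(a^2-b^2).$$

Under simple majority, $b=0$ beats every $a\le0.01$, and $b=0.01$ beats every $a>0.01$. On the other side, $a=0.013$ beats $b=0$, and $a=0$ beats every $b>0$. So no pure equilibrium exists. Fair lotteries over $g\in\{0,0.013\}$ and $h\in\{1,0.99\}$ form an equilibrium with value $\frac12$.

## VII. Conclusion

For monotone voting rules, a pure equilibrium with one-sided moderation exists under (5). At every strong triple, with sufficiently weak sources, both features can fail, and so can the minimax equality. Moving second in mixed strategies at most doubles a source's odds, and this factor is attained.

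Two questions remain:

- Our constructions take $\beta$ small and use small amounts of moderation. What is the exact threshold for a fixed $\beta$?
- The supremum of $\overline v-\underline v$ over monotone rules in the model (1) lies between $1/6$ and $3-2\sqrt2$. What is its exact value?

## Appendix A: Auxiliary Results

Parts (i) and (ii) below are individual-level versions of facts proved for the weighted average in [1, Appendix D and Lemma 3].

**Lemma 1.** For every individual $i$, the following hold on $\mathbb A\times\mathbb B$.

(i) $z_i$ is strictly convex in $a$ and strictly concave in $b$.

(ii) $\partial_az_i\ge\partial_bz_i$, with strict inequality if $a+b>0$.

(iii) If $2\gamma(1-\underline s)\le\beta$, then $\partial_bz_i\le0$. If $2\gamma\overline s\le\beta$, then $\partial_az_i\ge0$.

*Proof.* The matrices $A$ and $E^{-1}=\sum_{j\ge0}W^j/(1-\gamma t)^{j+1}$ are nonnegative, and $E^{-1}$ maps positive vectors to positive vectors. Since $E\mathbf 1=A\mathbf 1+2(\beta-\gamma t)\mathbf 1$, for every real $\xi$ we have
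$$E(x^*-\xi\mathbf 1)=A(s-\xi\mathbf 1)+(g+h-2\xi)(\beta-\gamma t)\mathbf 1.\tag{8}$$
Taking $\xi=g$ and $\xi=h$ gives $g\mathbf 1\le x^*\le h\mathbf 1$. Taking $\xi=\frac12$ shows that replacing $s$ by $\mathbf 1-s$ and exchanging $a$ and $b$ replaces $z$ by $-z$. We call this *reflection*.

Differentiating (2) gives
$$E\,\partial_hx^*=\beta\mathbf 1+\gamma(x^*+s-2h\mathbf 1),\qquad E\,\partial_gx^*=\beta\mathbf 1-\gamma(x^*+s-2g\mathbf 1).\tag{9}$$
Their sum is $E(\partial_az-\partial_bz)=2(\beta-\gamma t)\mathbf 1$. As $t=1-a-b$, this proves (ii).

From (9), $x^*,s\le h\mathbf 1$ and Assumption 1,
$$E(\mathbf 1-\partial_hx^*)\ge(1-\|W\|_\infty-\gamma-\beta)\mathbf 1\ge\gamma\mathbf 1.$$
Hence $E\,\partial_h^2x^*=2\gamma(\partial_hx^*-\mathbf 1)$ is a negative vector. This and reflection prove (i).

For (iii), suppose $2\gamma(1-\underline s)\le\beta$ and put $\xi_0=\min\{\underline s,\frac12\}$. Since $\gamma\le\beta$, we have $2\gamma(1-\xi_0)\le\beta$. Equation (8) with $\xi=\xi_0-b$ gives $x^*\ge(\xi_0-b)\mathbf 1$. Then (9) gives $E\,\partial_hx^*\ge(\beta-2\gamma(1-\xi_0))\mathbf 1\ge0$. Reflection gives the other claim. ∎

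We next build an individual H who drifts toward Hank when *either* source moderates slightly, and an individual G who drifts toward Georgia.

**Lemma 2.** For every strong triple there exist an integer $m$ and numbers $\beta_0,r>0$, with $S=[0,2r]^2\subset\mathbb A\times\mathbb B$, such that the following holds. Let $0<\beta<\beta_0$, $\gamma=\rho\beta$ and $p,q\in S$. Then there is an undirected network of $2m+2$ individuals, with extremal innate opinions $\underline s,\overline s$ and satisfying the norm bound of Assumption 1 strictly, in which:

(a) $m$ individuals have $z_i>0$ and $m$ have $z_i<0$, throughout $\mathbb A\times\mathbb B$.

(b) The other two, H and G, satisfy $z_{\rm H}(p)=z_{\rm G}(q)=0$. Only their innate opinions depend on $(p,q)$. These lie in $(\underline s,\overline s)$ and vary continuously.

(c) On $S$, both partial derivatives of $z_{\rm H}$ are positive, and both partial derivatives of $z_{\rm G}$ are negative.

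*Proof.* By (6), $\underline s<\frac12<\overline s$. Fix $w\in(0,\frac12)$ with $\frac1{2(1-w)}<\min\{\overline s,1-\underline s\}$. Let $m=\ell^2$ for a large integer $\ell$.

Take a clique of $m$ individuals with innate opinion $\underline s$ and link weights $(1-1/\ell)/(m-1)$. Join H to each member with weight $w/m$. All row sums are below one. So, with $\gamma=\rho\beta$, equations (2) and (9) show that $x^*$, $\beta^{-1}\partial_gx^*$ and $\beta^{-1}\partial_hx^*$ extend continuously to $\beta=0$.

At $\beta=0$, the vector $x^*$ does not depend on $(g,h)$. Put
$$e=\underline s+\frac w\ell\Big(\frac12-\underline s\Big),\qquad \sigma=\frac{1/2-we}{1-w}\in\big(\tfrac12,\overline s\big).$$
Substitution shows that if $s_{\rm H}=\sigma$, then $x^*_{\rm H}=\frac12$ and every clique member has opinion $e<\frac12$.

Let $y_{\rm H}$ and $y_{\rm c}$ be the entries of $\beta^{-1}\partial_hx^*$ for H and for a clique member, at $\beta=0$ and $(g,h)=(0,1)$. By (9),
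$$\frac{y_{\rm c}}\ell-\frac{w\,y_{\rm H}}{\ell^2}=1+\rho(e+\underline s-2),\qquad y_{\rm H}-wy_{\rm c}=1+\rho\big(\sigma-\tfrac32\big).$$
Eliminating $y_{\rm c}$ gives
$$(1-w^2/\ell)\,y_{\rm H}=1+\rho\big(\sigma-\tfrac32\big)+w\ell\,\big[1+\rho(e+\underline s-2)\big].$$
As $\ell\to\infty$, the bracket tends to $1-2\rho(1-\underline s)<0$. Thus $y_{\rm H}<0$ for large $\ell$. By Lemma 1(ii), at $\beta=0$ and $(a,b)=(0,0)$,
$$\beta^{-1}\partial_az_{\rm H}\ge\beta^{-1}\partial_bz_{\rm H}=-y_{\rm H}>0.$$

The quantity $z_{\rm H}(p)$ is affine in $s_{\rm H}$ with positive slope. Its root is therefore continuous in $(\beta,p)$, and equals $\sigma$ at $\beta=0$. We take this root as $s_{\rm H}$. By continuity and compactness, all claims about H and her clique hold when $\beta_0$ and $r$ are small.

To obtain G and her clique, apply this construction to the strong triple $(\rho,1-\overline s,1-\underline s)$ and reflect. Choose $\ell$ large enough for both parts and take their disjoint union. ∎

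**Lemma 3.** Suppose that H and G satisfy Lemma 2(c). Then $z_{\rm H}(\cdot,b)$ is strictly increasing on all of $\mathbb A$ for $b\le2r$, and $z_{\rm G}(a,\cdot)$ is strictly decreasing on all of $\mathbb B$ for $a\le2r$. Moreover, for $(a',b')\in S$:

(i) If $z_{\rm H},z_{\rm G}\ge0$ at $(a',b')$, then one of them is positive at $(a,b')$, for each $a\ne a'$.

(ii) If $z_{\rm H},z_{\rm G}\le0$ at $(a',b')$, then one of them is negative at $(a',b)$, for each $b\ne b'$.

*Proof.* The monotonicity extends beyond $S$ by Lemma 1(i). For (i), use G when $a<a'$ and H when $a>a'$. For (ii), use H when $b<b'$ and G when $b>b'$. ∎

## Appendix B: Proof of Theorem 1

Suppose $\overline s=1$ or $2\gamma(1-\underline s)\le\beta$. Then $K(a,0)\ge K(a,b)$ for all $(a,b)$, either because $\mathbb B=\{0\}$ or by Lemma 1(iii) and monotonicity of $\Phi$. Since $K$ takes finitely many values, $K(\cdot,0)$ has a minimizer $a^*$. The pair $(a^*,0)$ is an equilibrium. The remaining cases follow by reflection. ∎

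## Appendix C: Proof of Theorem 2

We arrange a chase in which Georgia wins only by approximately guessing Hank's position. A chase of this type also arises in spatial elections with a favored candidate [13].

### Step 1: The network

Apply Lemma 2 with $p=(r,\eta)$ and $q=(r,0)$. Put $b_0=0$, and define $a_j,b_j$ for $1\le j\le k-1$ by
$$z_{\rm G}(a_j,b_{j-1})=\theta,\qquad z_{\rm H}(a_j,b_j)=\theta.\tag{10}$$
At $\eta=\theta=0$, a solution is $a_j=r$, $b_j=0$. Formula (2) and Lemma 2(c) extend to a neighborhood of $S$. So the implicit function theorem gives a continuous solution for small $\eta$ and $\theta$.

From now on, $a_j,b_j$ denote the solution for $\theta=0$ and a small $\eta>0$. Then $a_1=r$ and $b_1=\eta$. By Lemma 2(c), $b_j>b_{j-1}$ implies $a_{j+1}<a_j$, which in turn implies $b_{j+1}>b_j$. Hence, for small $\eta$,
$$r=a_1>\dots>a_{k-1}>b_{k-1}>\dots>b_0=0.\tag{11}$$

Add an isolated individual N with innate opinion $\frac12+\kappa$, so that $n=2m+3$. By (8), $z_{\rm N}$ has the sign of $\kappa-\psi(a,b)$, where
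$$\psi(a,b)=(b-a)\,\frac{\beta-\gamma t}{1-2\beta+\gamma t}.$$
For $b\le a$ we have $\psi\le0$. For $b>a$, $\psi$ is positive and strictly increasing in $b$. Thus $\Psi(b)=\max_a\psi(a,b)$ is continuous and strictly increasing, with $\Psi(0)=0$.

Choose $\kappa$ with $\Psi(b_{k-2})<\kappa<\Psi(b_{k-1})$. For small $\eta$ we have $\frac12+\kappa<\overline s$. Let $a_k$ maximize $\psi(\cdot,b_{k-1})$, so that $a_k<b_{k-1}<r$.

Finally, let $a_j^\pm,b_j^\pm$ solve (10) with $\theta=\pm\theta_0$. Take $\theta_0>0$ so small that the strict inequalities in (11) persist, $a_1^\pm<2r$, and
$$\Psi(b_{k-2}^+)<\kappa<\psi(a_k,b_{k-1}^-).\tag{12}$$
By Lemma 2(a), the election is decided by the majority among H, G and N.

### Step 2: Georgia has $k$ strategies that together beat every $b$

If $b\in[b_{j-1}^-,b_j^-]$ with $1\le j\le k-1$, then $z_{\rm H},z_{\rm G}\le-\theta_0$ at $(a_j^-,b)$. So $a_j^-$ beats $b$.

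If $b\ge b_{k-1}^-$, then $z_{\rm N}(a_k,b)<0$ by (12). Both $z_{\rm H}$ and $z_{\rm G}$ are nonpositive at $(r,0)$, so by Lemma 1(ii) both are negative at $(a_k,r-a_k)$. By Lemma 3(ii), one of them is negative at $(a_k,b)$. So $a_k$ beats $b$.

### Step 3: Hank has $k$ strategies of which no $a$ beats two

Define the disjoint sets
$$I_0=(a_1^+,\underline s],\qquad I_j=(a_{j+1}^+,a_j^+)\ \ (1\le j\le k-2),\qquad I_{k-1}=[0,a_{k-1}^+).$$
Let $a\notin I_j$. There are two possibilities:

- $j\le k-2$ and $a\le a_{j+1}^+$, in which case $z_{\rm G}(a,b_j^+)\ge\theta_0$.
- $j\ge1$ and $a\ge a_j^+$, in which case $z_{\rm H}(a,b_j^+)\ge\theta_0$ by Lemma 3.

Also $z_{\rm N}(a,b_j^+)>0$. This follows from (12) if $j\le k-2$, and from $a>b_j^+$ if $j=k-1$. So $b_j^+$ beats every $a\notin I_j$.

### Step 4: Equilibria

The uniform lottery on Georgia's $k$ strategies holds Hank to at most $1-1/k$. The uniform lottery on Hank's $k$ strategies secures at least $1-1/k$. They therefore form an equilibrium, and every equilibrium $(\nu,\mu)$ consists of optimal strategies.

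Each $b$ is beaten by some $a$, so $\mu(\{b\})\le1/k$. Optimality against $b_j^+$ requires $\nu(I_j)\ge1/k$ for every $j$. The $k$ sets are disjoint, so each has mass exactly $1/k$, and no atom of $\nu$ exceeds $1/k$.

Steps 2 and 3 show that a majority *strictly* prefers the winner, on finitely many compact segments. Tie-breaking is thus irrelevant. By continuity and compactness, the same holds for nearby data, on slightly longer segments if $\underline s$ or $\overline s$ changes. In particular, we may add a small weight to every off-diagonal entry of $W$, which makes the network connected. ∎

## Appendix D: Proof of Theorem 3

Step 1 is the classical passage to finitely additive strategies [14], [15]. Steps 2 and 3 bound the failure of Fubini's theorem for these strategies.

### Step 1: Optimal functionals

Consider the bounded Borel functions on $\mathbb A$ with the supremum norm. The convex set of functions $K(\cdot,\mu)$, with $\mu$ a probability measure, is disjoint from the open convex set $U=\{u:\inf u>\underline v\}$. By the Hahn–Banach theorem, a nonzero bounded linear functional $\Lambda$ satisfies $\Lambda K(\cdot,\mu)\le\Lambda u$ for all such $\mu$ and all $u\in U$.

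The set $U$ is stable under adding nonnegative functions, so $\Lambda$ is positive. Normalize it by $\Lambda1=1$. The symmetric argument gives a positive functional $\Gamma$ on the bounded Borel functions on $\mathbb B$, with $\Gamma1=1$. For all finite nonnegative measures $\mu,\nu$,
$$\Lambda K(\cdot,\mu)\le\underline v\,\mu(\mathbb B),\qquad \Gamma K(\nu,\cdot)\ge\overline v\,\nu(\mathbb A).\tag{13}$$

Remove the atoms of $\Lambda$ by setting
$$\Lambda'u=\Lambda u-\sum_a\Lambda(1_{\{a\}})\,u(a).$$
The coefficients are nonnegative and sum to at most one. For $u\ge0$, every finite partial sum is at most $\Lambda u$, so $0\le\Lambda'u\le\Lambda u$. Also, $\Lambda'$ vanishes on finitely supported functions.

Define $\Gamma'$ in the same way, and put $Q=\Lambda'1$ and $P=\Gamma'1$. By the Riesz theorem, there are Borel measures $\nu',\mu'$, of masses $Q,P$, that agree with $\Lambda',\Gamma'$ on continuous functions.

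### Step 2: Using the finite sections

Let $Z$ be the set of discontinuities of $K$, let $Z_a=\{b:(a,b)\in Z\}$, and put
$$R(a)=\Gamma'K(a,\cdot)-K(a,\mu').$$
Take a continuous $\phi:\mathbb B\to[0,1]$ equal to one on $Z_a$. Then $(1-\phi)K(a,\cdot)$ is continuous, so $\Gamma'$ and $\mu'$ agree on it. Their values on $\phi K(a,\cdot)$ both lie in $[0,\int\phi\,d\mu']$. Letting $\phi$ decrease to the indicator of the finite set $Z_a$ gives
$$|R(a)|\le\mu'(Z_a).$$

Given $\epsilon>0$, choose a finite $F\subset\mathbb B$ outside which the atoms of $\mu'$ have total mass at most $\epsilon$. Then $|R(a)|\le\epsilon$ unless $Z_a$ meets $F$, and this happens for only finitely many $a$. So $R$ is a uniform limit of finitely supported functions. It is therefore Borel, and $\Lambda'R=0$.

The same argument applies with the players exchanged. Writing subscripts for the variable on which a functional acts, we obtain
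$$X:=\Lambda'_a\Gamma'_bK=\Lambda'K(\cdot,\mu'),\qquad Y:=\Gamma'_b\Lambda'_aK=\Gamma'K(\nu',\cdot).$$
Both numbers lie in $[0,PQ]$. By (13),
$$X\le P\underline v,\qquad PQ-Y=\Gamma'\big(Q-K(\nu',\cdot)\big)\le\Gamma\big(Q-K(\nu',\cdot)\big)\le Q(1-\overline v).\tag{14}$$

### Step 3: The bound

Applying (13) to point masses gives $\Lambda_a\Gamma_bK\ge\overline v$ and $\Gamma_b\Lambda_aK\le\underline v$. Split each functional into its atomic part and its primed part. Every term involving an atomic part is a uniformly convergent series, so it has the same value in both orders. Hence
$$\overline v-\underline v\le X-Y.$$
If $PQ=0$, the right side is zero. Otherwise, $X\le PQ$ and (14) give
$$X-Y\le X\,\frac{PQ-Y}{PQ}\le\underline v\,(1-\overline v).$$
Rearranging yields (7). Finally, $2v/(1+v)-v$ attains its maximum $3-2\sqrt2$ on $[0,1]$ at $v=\sqrt2-1$. ∎

## Appendix E: Proof of Theorem 4

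### Step 1: The network

Take the disjoint union of three blocks:

- The network of Lemma 2 with $p=q=(r,0)$. Its individuals $\mathrm H_1,\mathrm G_1$ default to Georgia.
- The network of Lemma 2 with $p=q=(0,\eta)$. Its individuals $\mathrm H_2,\mathrm G_2$ default to Hank.
- A path of three individuals with link weights $\frac14$. Its center N has innate opinion $\frac12$ and defaults to Hank. Its leaves have innate opinions $\frac12\pm d\in(\underline s,\overline s)$, with $d>0$.

Other defaults are arbitrary. For small $\beta$, the two leaves strictly prefer opposite sources everywhere. So the five named individuals decide the election by majority.

By (8) and the symmetry of the path, $z_{\rm N}=(a-b)(\beta-\gamma t)[E^{-1}\mathbf 1]_{\rm N}$. We therefore have six equalities:
$$z_{\mathrm H_1}(r,0)=z_{\mathrm G_1}(r,0)=z_{\mathrm H_2}(0,\eta)=z_{\mathrm G_2}(0,\eta)=0,\qquad z_{\rm N}(0,0)=(\partial_a+\partial_b)z_{\rm N}(0,0)=0.\tag{15}$$
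Fix $\eta\in(0,r)$ so small that
$$z_{\mathrm G_2}(r,0)<0,\qquad z_{\mathrm G_1}(0,\eta)>0,\qquad z_{\rm N}(r,\eta)>0.\tag{16}$$
This is possible because (16) holds at $\eta=0$, by Lemma 2(c) and the formula for $z_{\rm N}$.

### Step 2: Making the network connected

Add $\delta>0$ to every off-diagonal entry of $W$. We restore (15) by adjusting the innate opinions of the five named individuals and one leaf. The system (15) is affine in these six unknowns, with coefficients continuous in $\delta$. It suffices to show that it is nonsingular at $\delta=0$.

At $\delta=0$, each of the first four equations involves only its own unknown, with positive coefficient. By (9), the last equation is equivalent to $[E^{-1}(x^*+s-\mathbf 1)]_{\rm N}=0$ at $(a,b)=(0,0)$. This form is continuous down to $\beta=0$.

At $\beta=0$, change $s_{\rm N}$ by $u_1$ and the leaf's innate opinion by $u_2$. Then $z_{\rm N}$ changes by $(8u_1+3u_2)/14$. If this change is zero, then $[E^{-1}(x^*+s-\mathbf 1)]_{\rm N}$ changes by $(16u_1+7u_2)/14$. Both vanish only when $u_1=u_2=0$. So the system is nonsingular for all small $\beta$.

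For small $\delta$, the adjustments are small. They preserve $\underline s$, $\overline s$, Assumption 1, Lemma 2(a) and (c), the preferences of the leaves, and (16).

### Step 3: The two values

By (15) and Lemma 1(ii), $\partial_az_{\rm N}\ge0\ge\partial_bz_{\rm N}$ at the origin. Lemma 1(i) then gives
$$z_{\rm N}(a,0)>0>z_{\rm N}(0,b)\qquad\text{for all }a,b>0.$$

Consider the edge $b=0$. By Lemma 3(i), one of $\mathrm H_1,\mathrm G_1$ strictly prefers Hank at each $a\ne r$. By Lemma 1(ii), both $\mathrm H_2$ and $\mathrm G_2$ strictly prefer Hank at $(\eta,0)$, so by Lemma 3(i) one of them does at every $a$. Together with N, this gives three votes when $a\neq r$, all strict if $a>0$. At $a=r$, we have $z_{\mathrm H_1}(r,\epsilon)>0$ for small $\epsilon>0$. Hence
$$K(a,0)=1\ \ (a\ne r),\qquad \lim_{\epsilon\downarrow0}K(a,\epsilon)=1\ \ (a>0).\tag{17}$$

Consider the edge $a=0$. By Lemma 3(ii), one of $\mathrm H_2,\mathrm G_2$ strictly prefers Georgia at each $b\ne\eta$. Both $\mathrm H_1$ and $\mathrm G_1$ strictly prefer Georgia at $(0,r)$, so one of them does at every $b$. At $b=\eta$, we have $z_{\mathrm G_2}(\epsilon,\eta)<0$ for small $\epsilon>0$. Together with N, this gives
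$$\lim_{\epsilon\downarrow0}K(\epsilon,b)=0\qquad(b>0).\tag{18}$$

Three further payoffs follow from (15), (16), Lemma 2(c) and the defaults:

- $K(r,0)=0$, by the votes of $\mathrm H_1,\mathrm G_1,\mathrm G_2$.
- $K(0,\eta)=1$, by the votes of $\mathrm H_2,\mathrm G_2,\mathrm G_1$.
- $K(r,\eta)=1$, by the votes of $\mathrm H_1,\mathrm H_2,\mathrm N$.

Checking the cases $a=0$, $a=r$ and $a\notin\{0,r\}$, and the cases $b=0$ and $b>0$, we find that for all $a$ and $b$,
$$\liminf_{\epsilon\downarrow0}\frac{K(a,0)+K(a,\epsilon)+K(a,\eta)}3\ge\frac23,\qquad \limsup_{\epsilon\downarrow0}\frac{K(\epsilon,b)+K(r,b)}2\le\frac12.$$
Integrate the first inequality against any $\nu$ and the second against any $\mu$. Fatou's lemma gives $\overline v\ge\frac23$ and $\underline v\le\frac12$. By Corollary 1,
$$\frac23\le\overline v\le\frac{2\underline v}{1+\underline v}\le\frac23.$$
So $\overline v=\frac23$ and $\underline v=\frac12$, which proves part 1.

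### Step 4: Fair coins

Take $J$ disjoint copies of the network of Step 1, which has $4m+7$ individuals. For each of its individuals $i$, form a state of $2J-1$ voters. The state consists of the $J$ copies of $i$ and $J-1$ new isolated individuals. The new individuals have innate opinion $\overline s$ if $i$ defaults to Hank, and $\underline s$ otherwise. For small $\beta$, independently of $J$, they always strictly prefer that source.

Connect the whole population as in Step 2, solving $6J$ equations. The solution is unique, so it is invariant under permutations of the copies. Hence all copies of $i$ have the same function $z_i$, and Step 3 applies to the majority game with defaults defined by these functions.

If $z_i\ne0$, state $i$ follows the sign of $z_i$. If $z_i=0$, it follows the default of $i$ unless all $J$ coins go the other way. Only five states can contain indifferent voters. So the Electoral College payoff differs from the payoff in Step 3 by at most $5\cdot2^{-J}$ everywhere, and the same bound holds for the two values. Taking $J$ large proves part 2. ∎

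## References

[1] Y. Mao, E. Akyol, and N. Hovakimyan, "Impact of confirmation bias on competitive information spread in social networks," arXiv:1908.09812.

[2] Y. Mao, S. Bolouki, and E. Akyol, "Spread of information with confirmation bias in cyber-social networks," *IEEE Trans. Netw. Sci. Eng.*, DOI: 10.1109/TNSE.2018.2878377.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[4] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "Optimal investment strategies for competing camps in a social network: A broad framework," *IEEE Trans. Netw. Sci. Eng.*, DOI: 10.1109/TNSE.2018.2864575.

[5] J. Zhao, Q. Liu, L. Wang, and X. Wang, "Competitiveness maximization on complex networks," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 48, no. 7, pp. 1054–1064.

[6] M. Sion and P. Wolfe, "On a game without a value," in *Contributions to the Theory of Games III*, Princeton University Press, 1957, pp. 299–306.

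[7] P. Dasgupta and E. Maskin, "The existence of equilibrium in discontinuous economic games, I: Theory," *Rev. Econ. Stud.*, vol. 53, 1986.

[8] P. Barelli, S. Govindan, and R. Wilson, "Competition for a majority," *Econometrica*, vol. 82, 2014.

[9] R. Holzman, "The minimax property in infinite two-person win-lose games," arXiv:2310.19314.

[10] L. Aspect and C. Ewerhart, "Finite approximations of the Sion–Wolfe game," *Math. Oper. Res.*, 2026, DOI: 10.1287/moor.2022.0254.

[11] M. A. Khan, A. P. Pedersen, and M. B. Stinchcombe, "All games have equilibria," arXiv:2607.15452.

[12] I. L. Glicksberg, "Minimax theorem for upper and lower semicontinuous payoffs," RAND Research Memorandum RM-478, 1950.

[13] E. Aragones and T. R. Palfrey, "Mixed equilibrium in a Downsian model with a favored candidate," *J. Econ. Theory*, vol. 103, 2002.

[14] E. B. Yanovskaya, "The solution of infinite zero-sum two-person games with finitely additive strategies," *Theory Probab. Appl.*, vol. 15, 1970.

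[15] D. Heath and W. Sudderth, "On a theorem of de Finetti, oddsmaking, and game theory," *Ann. Math. Statist.*, vol. 43, 1972.
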